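# The Decision Value of a Retry: Minimax Regret for Repeated Shadow Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A shadow evaluation is most useful when it scores the same request as production. With one shadow call per request, the cost of mismatched requests is known to depend on the whole law of the posterior contamination $Z$. At a single mismatch rate, minimax regret can range from constant to square-root order. We ask what changes when the learner may repeat the call, paying each time from the same budget. The dependence then collapses to one number, $\kappa=\mathbb E(1-Z)^2$. If $O(\kappa^{-1}\log T)$ calls per request are permitted, a budget of $B$ imperfect calls is worth $\kappa B$ perfectly matched calls, up to universal constants. This holds for arbitrary bounded scores with unknown marginals. In particular, bounded regret needs no provenance, even when most calls are mismatched. For a cap of $k$ calls per request, we identify a retry spectrum that determines the exact regret exponent. If half of all calls are mismatched and none is tagged, the full-budget exponent reaches zero exactly at $k\sim2\log_3T$.

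## 1 Introduction

An online system can assess an alternative model by scoring it alongside the production model. When both scores refer to one request, the difficulty of that request cancels from their difference. A shadow worker that sometimes scores a different request loses this cancellation, although its scores keep the correct marginal law.

Anonymous (2027) determines the resulting minimax regret up to logarithmic factors. Each call carries a provenance tag, and $Z$ is the probability of a mismatch given that tag. Regret is governed by the spectrum $\mathsf H(s)=\mathbb E[1/(s+Z)]$, which is sensitive to the frequency of nearly certain matches. Two channels with the same accuracy and mutual information can have constant and square-root regret, respectively. Without tags, any fixed positive mismatch rate forces square-root regret.

That model permits one call per request. An operator who sees a surprising shadow score would often call again. Retries consume budget, and the obvious ways to use them have defects. Rechecking only disagreements biases the comparison. A majority vote can fail when most calls are mismatched. Repeating every call enough times to be sure costs a logarithmic factor. Our question is:

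*What is provenance worth to a learner that can retry, and how many retries does it take to replace it?*

We show that provenance then determines only the exchange rate between imperfect and perfect calls:
$$\kappa=\mathbb E(1-Z)^2. \tag{1}$$
Competitive actions seldom disagree by much, so only a small share of comparisons needs lengthy confirmation. The main difficulty is to carry out this selective confirmation without bias when the law of a mismatched score is unknown.

### 1.1 Overview of Our Results

**A scalar characterization.** At logarithmic retry depth, the minimax regret is that of perfect pairing with budget $\kappa B$ (Theorem 1). The bounds match up to universal constants in the horizon, budget, number of actions, noise parameters and channel. The two channels that give the one-call separation above both have $\kappa=1/3$.

**A spectrum for every depth.** With at most $k$ calls per request, regret is governed by an explicit spectrum $\mathsf H_k$, where $\mathsf H_1\asymp\mathsf H$ (Theorem 2). For each fixed channel, the two theorems determine the regret at every depth up to polylogarithmic factors. Fair binary scores turn out to be the hardest case, because the learner can choose which action to serve and which to retry.

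**Sharp depth requirements.** We obtain the regret exponent at depth $\lambda\log T$ and the exact value of $\lambda$ at which it vanishes (Corollary 1). When $Z$ has a finite negative moment, repetition scheduled in advance gives regret $\Theta(\log T)$ where adaptive retries give $\Theta(1)$ (Corollary 2).

**Related work.** The closest earlier result on repeated queries is the coin-mixture theorem of Lee & Valiant (2021). Appendix A.2 compares the results and credits the ideas we use.

## 2 Settings and Preliminaries

We keep the score model and channel of Anonymous (2027). There are $N\ge2$ actions and $T$ requests, with i.i.d. loss vectors $Y_t\in[0,1]^N$ drawn from $P$. Let $P_a$ be the law of $Y_a$, and write
$$\mu_a=\mathbb EY_a,\qquad \Delta_a=\mu_a-\min_b\mu_b,\qquad q_{ab}=\mathbb E(Y_a-Y_b)^2 .$$

**Definition 1.** Let $\gamma\in[1,2]$, $v\ge1$ and $\nu\in[0,1]$. The class $\mathcal V_\gamma(v,\nu)$ consists of the laws having an optimal action $a_*$ with $q_{aa_*}\le v\Delta_a^{2-\gamma}+\nu$ for all $a$. Here $0^0=1$.

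On request $t$, the policy serves $A_t$ and sees $Y_{A_t,t}$. It then makes at most $k$ shadow calls, one at a time. We call $k$ the *depth*.

A call to $b\ne A_t$ draws a tag $C$ and a hidden bit $F$ from a fixed joint law, independently of everything else. It returns $C$ and a score. The score is $Y_{b,t}$ if $F=0$, and a fresh draw from $P_b$ if $F=1$. Put $Z=\mathbb P(F=1\mid C)$. Each choice of the policy may depend on everything seen so far, but a finished request cannot be revisited.

Every call costs one unit. For $1\le B\le T$, define
$$\mathfrak R_k=\inf_{\text{policy}}\ \sup_{P\in\mathcal V_\gamma(v,\nu)}\mathbb E\sum_{t=1}^T\Delta_{A_t},$$
where the policy must make at most $B$ calls in expectation under each $P$ in the class. It knows the channel, $T$, $B$ and $(\gamma,v,\nu)$.

Our algorithms obey the budget on every path. They use one shadow action per request and choose it in advance. Our bounds at $k=1$ therefore also apply to the original one-call model.

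The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and logarithms are natural unless a base is shown. We use the fact that MOSS has regret $\lesssim\sqrt{NT}$ for losses in $[0,1]$, with no shadow calls (Audibert & Bubeck, 2009).

## 3 Learning with Nearly Clean Comparisons

We first isolate what the learner needs from a comparison. Some excess variance is harmless if it contracts toward the variance of a clean pair.

**Definition 2.** A *comparison routine* stores a floor $f_b\in[0,1/64]$ for each action. Given $a\ne b$, it returns $W\in[-2,2]$ and replaces $f_b$ by $f_b'$, leaving the other floors unchanged. Conditionally on the past,
$$\mathbb EW=\mu_b-\mu_a,\qquad \mathbb EW^2\le20(q_{ab}+f_b),\qquad \mathbb Ef_b'\le\frac{q_{ab}+f_b}{8}+\frac1T. \tag{2}$$

A perfectly matched pair is such a routine, with all floors zero. The following rule uses any routine for $m\le T$ steps. Start from weights $x_a=1/N$, fix $\eta\le1/4$, and repeat:

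1. Draw $A$ with probability proportional to $x_A^{3/2}$.
2. Independently, draw $J=b$ with probability $\sqrt{x_b/(2N)}$. With the remaining probability, draw no $J$.
3. If $J$ was drawn and $J\ne A$, compare $(A,J)$ and multiply $x_J$ by $1-\eta W$.
4. If $\sum_ax_a>2$, reset all weights to $1/N$.

Step 4 ensures that the probabilities in step 2 sum to at most one.

**Proposition 1.** *For a choice of $\eta$ depending only on $m,N,\gamma,v,\nu$, the actions $A_1,\dots,A_m$ drawn by this rule satisfy*
$$\frac1m\sum_{i=1}^m\mathbb E\Delta_{A_i}\lesssim\Big(\frac{vN}{m}\Big)^{1/\gamma}+\sqrt{\frac{\nu N}{m}} .$$

Appendix B gives the proof. It remains to build a routine from $O(1/\kappa)$ imperfect calls per comparison.

## 4 Learning with Retries

### 4.1 The Retry Spectrum

Let $Z_1,\dots,Z_k$ be independent copies of $Z$. Given these, let $L_k$ be a product of $k$ independent factors. The $i$th factor equals $Z_i/(2-Z_i)$ with probability $1-Z_i/2$, and its reciprocal otherwise. Thus $L_k$ is the likelihood ratio of the wrong value of a bit against its true value, after $k$ calls whose mismatches return fair coins.

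Define $S(\varepsilon)=\min\{1,v\varepsilon^{2-\gamma}+\nu\}$ and
$$\mathsf H_k(s)=\mathbb E\frac1{s+L_k},\qquad \mathsf J_k(\varepsilon)=\varepsilon^2\mathsf H_k(S(\varepsilon)),\qquad e_k(u)=\sup\{\varepsilon\in[0,1]:\mathsf J_k(\varepsilon)\le u\}, \tag{3}$$
with $\mathsf J_k(0)=0$.

We always have $L_1\ge Z_1/2$, and $L_1\le Z_1$ with conditional probability at least $1/2$. Hence $\mathsf H/2\le\mathsf H_1\le2\mathsf H$. Each factor has mean at most one, so Jensen's inequality shows that $\mathsf H_k$ is nondecreasing in $k$, with $1/2\le\mathsf H_k(s)\le1/s$ for $s\le1$.

For $0<c\le1$, the bounds $S(\varepsilon)\ge\varepsilon$ and $S(c\varepsilon)\ge cS(\varepsilon)$ give
$$\mathsf J_k(\varepsilon)\le\varepsilon,\qquad \mathsf J_k(c\varepsilon)\le c\,\mathsf J_k(\varepsilon),\qquad e_k(u/c)\le e_k(u)/c. \tag{4}$$
In particular, $\mathsf J_k$ is continuous and strictly increasing.

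### 4.2 Comparisons from Repeated Calls

Our routine decides, for each threshold $u$, whether $u$ lies between the production score and the true shadow score. It then integrates over $u$.

**Cancelling the unknown marginal.** Each retry is paired with a *control*, which is a shadow score saved from another request. Randomizing between the retry and a sign-reversed control produces a vote whose error probability is exactly $Z/(1+Z)$. The error rates of any test on these votes are then known, so its bias can be removed exactly.

**Confirming in proportion to distance.** Thresholds far from the production score need long runs of supporting votes, while nearby thresholds need few. A threshold is abandoned as soon as it loses its majority. This preserves the squared difference $q_{ab}$ even for real-valued scores that never agree exactly.

**Saving unused calls.** Each comparison receives a fixed allowance of controls, and unused controls carry over. When two actions are close, the savings grow and finance longer confirmation.

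**Proposition 2.** *Let $\kappa>0$ and $n=\lceil2^{28}/\kappa\rceil$. There is a comparison routine of depth $n(3+\lceil\log_4T\rceil)$ whose first $m$ comparisons use at most $6nm$ calls, for every $m$ and on every path. Comparing $(a,b)$ takes $3n+1$ requests, all served by $a$. The routine needs only the channel and $T$.*

The controls sacrifice a constant factor in depth. When $k$ is of order $\log T$, that factor changes the regret exponent, so a prescribed depth needs a second construction. It serves each of the two actions in turn, and detects each kind of disagreement from the side on which the disagreeing score is the less common outcome. Lemma 2 shows that this task is, up to a constant, no harder than the fair binary task defining $\mathsf H_k$.

### 4.3 Minimax Guarantees

Put
$$\varepsilon_\kappa=\Big(\frac{vN}{\kappa B}\Big)^{1/\gamma}+\sqrt{\frac{\nu N}{\kappa B}},$$
with $\varepsilon_\kappa=\infty$ if $\kappa=0$.

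**Theorem 1.** *There is a universal $c_0$ such that, for every channel and every $k\ge c_0\kappa^{-1}\log(2T)$,*
$$\mathfrak R_k\asymp T\min\{1,\sqrt{N/T},\varepsilon_\kappa\}. \tag{5}$$
*The lower bound holds at every depth.*

Perfect pairing has $\kappa=1$. Thus (5) says that the channel acts only by multiplying the budget by $\kappa$.

**Theorem 2.** *For every channel and every $k\ge1$,*
$$T\min\Big\{1,\sqrt{\tfrac NT},\,e_k\big(\tfrac NB\big)\Big\}\ \lesssim\ \mathfrak R_k\ \lesssim\ T\min\Big\{1,\sqrt{\tfrac NT},\,e_k\Big(\tfrac{k^3N\log^2(2NT)}{B}\Big)\Big\}. \tag{6}$$

For a fixed channel with $\kappa>0$, the depths not covered by Theorem 1 are $O(\log T)$. At these depths, (4) shows that the two sides of (6) differ by a polylogarithmic factor.

Both lower bounds come from one family with gaps of order $\Delta$ and disagreement rate $s$. Its transcript laws satisfy
$$\frac1{N-1}\sum_{j=2}^N D_{\rm KL}(\mathbb P_0\|\mathbb P_j)\lesssim\frac{\Delta^2}{N}\Big(T+B\min\Big\{\frac\kappa s,\ \mathsf H_k(s)\Big\}\Big). \tag{7}$$
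This covers policies that adaptively call several different actions on one request. Appendices C.1–C.4 prove the theorems.

### 4.4 Consequences for Provenance and Depth

Let $\bar z=\mathbb EZ\in(0,1)$ be the mismatch rate. Let $\chi^2(F;C)$ be the $\chi^2$-divergence of the joint law of $(F,C)$ from the product of its marginals. Then
$$\kappa=(1-\bar z)^2+\operatorname{Var}Z=(1-\bar z)^2+\bar z(1-\bar z)\,\chi^2(F;C).$$
With retries, the value of a tag is therefore determined by the mismatch rate and a single information measure. No tags give $\kappa=(1-\bar z)^2$, and perfect tags give $\kappa=1-\bar z$. At $\bar z=1/2$, these differ by a factor of two.

For $\gamma=1$, $\nu=0$ and $B=T$, Theorem 1 reads
$$\mathfrak R_k\asymp\min\{T,\sqrt{NT},vN/\kappa\}.$$
This is bounded in $T$ unless every call is mismatched.

Corollary 3 of Anonymous (2027) separates two channels. The first has $Z\in\{0,2/3\}$ with masses $(1/4,3/4)$. The second has $Z\in\{1/3,1\}$ with masses $(3/4,1/4)$. Both have $\kappa=1/3$.

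To describe intermediate depths, let $\Psi(t)=\log\mathbb EL_1^{-t}\in[0,\infty]$ for $t\in(0,1]$, and let $\Psi(0)=0$.

**Corollary 1.** *Fix the channel, $N$, $v$, $\gamma$ and $\nu=0$. Let $B=T^{\beta+o(1)}$ with $0<\beta\le1$, and let $k=(\lambda+o(1))\log T$ with $\lambda>0$. Then $\mathfrak R_k=T^{\rho+o(1)}$, where*
$$\rho=\min\Big\{\frac12,\ 1-\inf_{0\le t\le1}\frac{\beta+\lambda\Psi(t)}{\gamma+(2-\gamma)t}\Big\}. \tag{8}$$
*Suppose also that $\gamma=\beta=1$, $\kappa>0$, and $\mathbb EZ^{-t}<\infty$ for some $t>0$. Then $\rho=0$ if and only if*
$$\lambda\ \ge\ 1\Big/\ \mathbb E\Big[(1-Z)\log\frac{2-Z}{Z}\Big]. \tag{9}$$

For $Z\equiv1/2$, we have $e^{\Psi(t)}=(3^{1+t}+3^{-t})/4$, and the critical depth is $2\log_3T$.

If $\mathbb P(Z\le z)=\Theta(z^\alpha)$ with $0<\alpha<1$, then $\Psi(t)$ is finite exactly for $t<\alpha$. Letting $\lambda\downarrow0$ in (8) recovers the one-call exponent of Anonymous (2027, Corollary 1). By monotonicity in $k$, depth $o(\log T)$ does not improve that exponent.

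**Corollary 2.** *Fix $N$, $v$, $\gamma=1$, $\nu=0$, and a channel with $\kappa>0$ and $\mathbb EZ^{-t}<\infty$ for some $t>0$. Let $B=T$. Among policies that fix all calls for a request before seeing any of its scores or tags, the minimax regret at unrestricted depth is $\Theta(\log T)$.*

## 5 Conclusion

The sensitivity of shadow evaluation to nearly certain provenance comes from the limit on calls per request. At logarithmic depth, the channel affects minimax regret only through the effective budget $\kappa B$. Below that depth, the retry spectrum gives the exact polynomial rate.

These results assume a known channel and mismatches that are independent across calls. The constants are not optimized. Theorem 2 leaves a factor $k^3\log^2(2NT)$ in the budget. Accordingly, (9) is the threshold for subpolynomial regret, and we prove bounded regret only at a larger multiple of $\log T$.

# Appendix

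## A Supplement to Section 1: Roadmap and related work

### A.1 Proof roadmap

Appendices B and C.1 prove the upper bound of Theorem 1. Appendices C.2 and C.3 prove the upper bound of Theorem 2. Appendix C.4 proves both lower bounds, and Appendix C.5 proves the corollaries. We identify measures with their densities relative to a common dominating measure.

### A.2 Related work and theorem-level comparison

**One-call provenance.** The score class, channel and spectrum $\mathsf H$ are due to Anonymous (2027), as is the conversion from a spectrum to a resolvable gap in (3). Theorem 1 there treats $k=1$ with a gap of $\log(2N)$ in the budget, which is sharper than our Theorem 2 at that depth. Our hard family modifies the one used there so that all reference bits are exactly fair and disagreements are independent across actions.

**Mixtures of coins.** Lee & Valiant (2021) consider coins of bias at least $1/2+\delta$ or at most $1/2-\delta$. Estimating the fraction $p$ of the first kind to accuracy $\varepsilon$, with constant confidence, takes $\Theta(p/(\varepsilon^2\delta^2))$ adaptive flips. They also prove a logarithmic penalty for nonadaptive sampling. For known bias distributions and a cap on flips per coin, they obtain an optimal estimator by mathematical programming.

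For fair binary scores and constant $Z$, estimating a disagreement rate is their problem with $\delta=(1-Z)/2$. Their work thus anticipates the factor $(1-Z)^2$ and the logarithm in Corollary 2. We also take from it the idea of abandoning unpromising items early.

Our setting needs further arguments. The replacement law is unknown, so raw votes need not be separated around $1/2$. Scores are real-valued, and reducing them to one random bit would replace $q_{ab}$ by the larger $\mathbb E|Y_a-Y_b|$. Calls have varying quality, and the objective is cumulative regret. At finite depth, we identify the worst case over all unknown marginals and evaluate it explicitly.

**Other repeated measurements.** Avoiding logarithmic repetition through sequential tests is a theme of noisy computation (Feige et al., 1994). The bias from retesting only discordant results is known in diagnostics (Hadgu, 1996). Dorner & Hardt (2024) show that single labels are preferable to majority votes for comparing classifiers at large budgets. There, one noisy label is shared by both classifiers, so label noise cannot create a disagreement. A mismatched request can. The preprints arXiv:2612.27957 and arXiv:2612.49212 study retest depth and sequential model comparison, respectively, for repeated binary responses.

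**Online learning.** Learning from loss differences with one extra observation follows Thune & Seldin (2018). The rule in Section 3 combines the Prod update (Cesa-Bianchi et al., 2007) with square-root exploration (Avner et al., 2012). Its potential is of the Tsallis type used by Rouyer & Seldin (2020) and, in Prod form, by Zimmert & Marinov (2024). We use this variant because its analysis involves only the floor of the optimal action. The elimination scheme in Appendix C.3 is standard (Even-Dar et al., 2006), with anchored comparisons as in Anonymous (2027).

## B Supplement to Section 3: Proof of Proposition 1

**Resets are rare.** Let $p_a\propto x_a^{3/2}$ be the law of $A$. Before step 4, the expected change of $\sum_bx_b$ is
$$-\frac{\eta}{\sqrt{2N}}\Big(\sum_bx_b^{3/2}\Big)\sum_{a,b}p_ap_b(\mu_b-\mu_a)=0 .$$
Between resets, the total weight is therefore a positive martingale starting at one. It exceeds two with probability at most $1/2$. The expected number of resets is at most one.

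**A potential for the optimal action.** Write $x=x_{a_*}$ and $f=f_{a_*}$, and put
$$\Phi=x^{-1/2}(1+32\eta^2f).$$
Initially and after each reset, $\Phi\le2\sqrt N$. Otherwise $\Phi$ changes only when $J=a_*\ne A$.

For $|y|\le1/2$, we have $(1-y)^{-1/2}\le\min\{2,\ 1+y/2+y^2\}$. Given $A$ and $J=a_*\neq A$, (2) therefore bounds the expected new potential by
$$x^{-1/2}\Big[1-\frac\eta2\Delta_A+20\eta^2(q_{Aa_*}+f)+64\eta^2\Big(\frac{q_{Aa_*}+f}8+\frac1T\Big)\Big].$$
The expected change is consequently at most
$$x^{-1/2}\big[-\eta\Delta_A/2+28\eta^2q_{Aa_*}+64\eta^2/T\big].$$
This bound also holds when $A=a_*$, since then nothing changes.

Multiply by $\mathbb P(J=a_*)=\sqrt{x/(2N)}$ and sum over steps. Since $\Phi\ge0$ and $m\le T$,
$$0\le4\sqrt N+\frac1{\sqrt{2N}}\Big(64\eta^2+\sum_{i\le m}\mathbb E\big[28\eta^2q_{A_ia_*}-\eta\Delta_{A_i}/2\big]\Big).$$
Let $g=m^{-1}\sum_i\mathbb E\Delta_{A_i}$. Definition 1, Jensen's inequality and $\eta\le1/4$ give
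$$g\le\frac{16N}{\eta m}+56\eta\,(vg^{2-\gamma}+\nu). \tag{10}$$

**Tuning.** Let $\varepsilon=(vN/m)^{1/\gamma}+\sqrt{\nu N/m}$. We may assume $\varepsilon\le1$. Put $s=v\varepsilon^{2-\gamma}+\nu\ge\varepsilon$ and $\eta=\varepsilon/(112s)$.

If $g\ge\varepsilon$, then $vg^{2-\gamma}+\nu\le sg/\varepsilon$, so the last term of (10) is at most $g/2$. Since $Ns/m\le2\varepsilon^2$, the first term is $\lesssim\varepsilon$. Hence $g\lesssim\varepsilon$. ∎

## C Supplement to Section 4: Retry guarantees

### C.1 An unbiased comparison at constant amortized cost

Let $n=\lceil2^{28}/\kappa\rceil$. A *block* consists of $n$ calls to $b$ on the current request, each paired with its own independent control drawn from $P_b$.

**Lemma 1.** *Let $h\ge1$ be an integer. On a request served by $a$, put $D=Y_b-Y_a$. There is a procedure that uses $\tau\le h$ blocks and returns $W\in[-2,2]$ with*
$$\mathbb E[W\mid Y]=D,\qquad \mathbb E[W^2\mid Y]\le20(D^2+4^{-h}),\qquad \mathbb E[4^{\tau-h}\mid Y]\le6(D^2+4^{-h}).$$

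*Proof.* Condition on $Y$ throughout. For $u\in(0,1)$, let $\psi_u(x)=1$ if exactly one of $x$ and $Y_a$ exceeds $u$, and let $\psi_u(x)=-1$ otherwise. Call $u$ *separating* if $\psi_u(Y_b)=1$. Then
$$D=\int_0^1\operatorname{sgn}(u-Y_a)\,\mathbf 1\{u\text{ is separating}\}\,du. \tag{11}$$

*Votes.* Suppose call $i$ has posterior contamination $Z_i$, score $X_i$ and control $X_i'$. With probability $1/(1+Z_i)$, set $\sigma_i(u)=\psi_u(X_i)$ for all $u$. Otherwise set $\sigma_i(u)=-\psi_u(X_i')$ for all $u$.

The mismatched call and the control have the same law and the same probability $Z_i/(1+Z_i)$ of being used. Their contributions cancel, giving
$$\mathbb E[\sigma_i(u)\mid Z_i]=r_i\psi_u(Y_b),\qquad r_i=\frac{1-Z_i}{1+Z_i}. \tag{12}$$
Since $\sigma_i(u)$ is a sign, the law of $(Z_i,\sigma_i(u))$ depends only on the channel and on whether $u$ is separating. Put $\kappa'=\mathbb Er_i^2\ge\kappa/4$.

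*Most blocks are correct at all thresholds.* A block *supports* $u$ if $\sum_{i\le n}r_i\sigma_i(u)>0$. It is *bad* unless it supports exactly the separating thresholds. Symmetrization with independent fair signs $\epsilon_i$ gives
$$\mathbb E\sup_u\Big|\sum_ir_i\sigma_i(u)-n\kappa'\psi_u(Y_b)\Big|\le2\,\mathbb E\sup_u\Big|\sum_i\epsilon_ir_i\sigma_i(u)\Big|\le8\sqrt{n\kappa'} .$$
For the last step, sort the selected scores. Up to sign, the symmetrized sum is a suffix sum minus a prefix sum of independent symmetric terms of magnitudes $r_i$. Doob's $L^2$ inequality bounds each expected maximum by $2(\sum_ir_i^2)^{1/2}$.

By Markov's inequality, a block is bad with probability at most $8/\sqrt{n\kappa'}\le2^{-10}$. For the analysis, imagine an infinite sequence of blocks. Let $\mathcal B_j$ be the event that at least half of the first $j$ are bad. Then
$$\mathbb P(\mathcal B_j)\le2^j\,2^{-5j}=16^{-j}.$$

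*The procedure.* A threshold is *alive* after $j$ blocks if, for every $1\le i\le j$, a strict majority of the first $i$ blocks supports it. Let $\omega_j^+$ be the probability of this event for a separating threshold, and $\omega_j^-$ the probability for a nonseparating one. By (12), both are determined by the channel. Moreover,
$$\omega_j^-\le16^{-j},\qquad \omega_j^+\ge1-\sum_{i\ge1}16^{-i}=\tfrac{14}{15}.$$

Let $j(u)$ be the least integer $j\ge1$ with $|u-Y_a|\le2^{j-h}$, so $j(u)\le h$. Define
$$w_u=\frac{\mathbf 1\{u\text{ is alive after }j(u)\text{ blocks}\}-\omega^-_{j(u)}}{\omega^+_{j(u)}-\omega^-_{j(u)}},\qquad W=\int_0^1\operatorname{sgn}(u-Y_a)\,w_u\,du .$$
Stop at the first $\tau\ge1$ at which no threshold with $j(u)>\tau$ is alive. Then $\tau\le h$, and every $w_u$ is determined by the blocks already drawn.

*Moments.* We have $|w_u|\le2$, and $\mathbb Ew_u$ is the indicator that $u$ is separating. By (11), $W$ is unbiased.

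The separating thresholds have total length $|D|$. Every other threshold has $\|w_u\|_2\le2\cdot4^{-j(u)}$, and the set $\{u:j(u)=j\}$ has length at most $2^{j-h+1}$. Minkowski's inequality gives
$$\|W\|_2\le2|D|+4\cdot2^{-h}.$$
The second-moment bound follows by Cauchy–Schwarz.

*Cost.* Let $j_0$ be the least $j\ge1$ with $|D|\le2^{j-h}$. Then $4^{j_0}\le4+4^{h+1}D^2$, and every separating threshold has $j(u)\le j_0$.

For $j\ge j_0$, the event $\tau>j$ requires a nonseparating threshold to be alive after $j$ blocks. It therefore implies $\mathcal B_j$. Hence
$$\mathbb E4^\tau\le4^{j_0}+\sum_{j\ge1}4^{j+1}16^{-j}\le6(1+4^hD^2).\qquad∎$$

**Proof of Proposition 2.** Put $h_{\max}=3+\lceil\log_4T\rceil$. Each action $b$ has a level $h_b$, initially $3$, and a store of at least $n(h_b-3)$ unread controls. Its floor is $f_b=4^{-h_b}$. To compare $(a,b)$, serve $a$ and proceed as follows:

1. Call $b$ once on each of $3n$ requests, and store the returned scores unread.
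2. On the next request, run Lemma 1 at level $h_b$, reading and discarding controls as needed.
3. Replace $h_b$ by $\min\{h_{\max},\ h_b-\tau+3\}$.

The level stays at least $3$, and the store stays large enough. A single call on a fresh request has law $P_b$, whether or not it is mismatched. No decision uses any other data from the requests in step 1. Given everything the learner has used, the unread controls are therefore i.i.d. from $P_b$, and Lemma 1 applies.

The first two conditions in (2) follow directly. For the third,
$$\mathbb Ef_b'\le\tfrac1{64}\mathbb E4^{\tau-h_b}+4^{-h_{\max}}\le\tfrac18(q_{ab}+f_b)+\tfrac1T .$$
Each call in step 2 consumes a control bought in step 1. Thus $m$ comparisons use at most $6nm$ calls. ∎

**Upper bound in Theorem 1.** Let $m=\lfloor B/(6n)\rfloor$. If $m=0$, then $\varepsilon_\kappa\gtrsim1$ and MOSS suffices. Otherwise $m\gtrsim\kappa B$.

Divide the horizon into $m$ slots of length $\lfloor T/m\rfloor$ or $\lceil T/m\rceil$. Each has at least $6n$ requests. Perform one step of the rule in Section 3 per slot, serving its action $A$ throughout the slot. Propositions 1 and 2 give regret $\lesssim T\varepsilon_\kappa$ with at most $B$ calls. Choose in advance between this policy and MOSS, according to their bounds. ∎

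### C.2 Fair bits are the hardest case

For $\theta\in\{0,1\}$ and $p\in[0,1]$, let $Q_{\theta,p}$ be the law of $k$ independent pairs $(Z_i,\xi_i)$ with
$$\xi_i\mid Z_i\sim\mathrm{Bernoulli}\big((1-Z_i)\theta+Z_ip\big).$$
For $0<s\le1$, put
$$I(p)=\int\frac{Q_{1,p}^2}{Q_{0,p}+sQ_{1,p}} .$$
The definition of $L_k$ gives $I(1/2)=\mathsf H_k(s)$.

**Lemma 2.** *If $p\le\frac12+\frac1{4k}$, then $I(p)\ge\mathsf H_k(s)/8$.*

*Proof.* Suppose first that $p>1/2$. The ratio $Q_{\theta,p}/Q_{\theta,1/2}$ lies between $(1-\frac1{2k})^k\ge\frac12$ and $(1+\frac1{2k})^k\le2$. The integrand of $I$ increases in $Q_1$ and decreases in $Q_0$, so it loses at most a factor of eight.

Now let $p\le1/2$. The function $s^{-2}(\sqrt{x+sy}-\sqrt x)^2$ lies between one quarter of $y^2/(x+sy)$ and $y^2/(x+sy)$. Hence
$$\frac{I(p)}4\le\frac{2+s-2\mathsf A(p)}{s^2}\le I(p),\qquad \mathsf A(p)=\int\sqrt{Q_{0,p}(Q_{0,p}+sQ_{1,p})}.$$
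It suffices to prove $\mathsf A(p)\le\mathsf A(1/2)$.

Condition on all the $Z_i$, and raise $p$ to $1/2$ one coordinate at a time. When treating coordinate $i$, fix the other bits, and let $b_0,b_1$ be their probabilities under $\theta=0,1$. Terms with $b_0=0$ vanish. Otherwise, summing over $\xi_i$ gives
$$\sqrt{b_0(b_0+sb_1)}\,\Big[\sqrt{x(x+\delta)}+\sqrt{(1-x)(1-x-\delta)}\Big],\qquad x=Z_ip,\quad \delta=\frac{(1-Z_i)sb_1}{b_0+sb_1}.$$
The bracket is concave in $x$ and symmetric about $(1-\delta)/2$. Since $Z_i/2\le(1-\delta)/2$, it is nondecreasing on $[0,Z_i/2]$. Thus no replacement decreases $\mathsf A$. ∎

Write $H=\mathsf H_k(s)$ and suppose $H\ge16$. For $p$ as in Lemma 2, let $\varphi=Q_{1,p}/(Q_{0,p}+sQ_{1,p})$, with $0/0=0$. Writing $\mathbb E_\theta$ for expectation under $Q_{\theta,p}$, we have
$$0\le\varphi\le1/s,\qquad \mathbb E_0\varphi\le1,\qquad \mathbb E_1\varphi=\mathbb E_0\varphi^2+s\,\mathbb E_1\varphi^2=I(p)\ge2 .$$
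The statistic $w_p=(\varphi-\mathbb E_0\varphi)/(I(p)-\mathbb E_0\varphi)$ therefore satisfies
$$\mathbb E_\theta w_p=\theta,\qquad \mathbb E_0w_p^2+s\,\mathbb E_1w_p^2\lesssim\frac1H,\qquad \sup|w_p|\lesssim\frac1{sH}. \tag{13}$$

### C.3 The upper bound at a prescribed depth

**Lemma 3.** *Let $0<\varepsilon\le s\le1$ and $q_{ab}\le32s$. Put $n=\lceil ck^2/(\varepsilon^2\mathsf H_k(s))\rceil$ for a large universal $c$. At depth $k$, one can estimate $\mu_b-\mu_a$ with root mean squared error at most $\varepsilon/2$. The estimator uses at most $2nk$ calls and $4n$ requests, each served by $a$ or $b$.*

*Proof.* Write $H=\mathsf H_k(s)$ and $p_a(u)=\mathbb P(Y_a>u)$. Then $\mu_b-\mu_a=\int_0^1(p_b-p_a)\,du$.

First serve each action $n$ times without calls. This pilot gives empirical versions $\hat p_a,\hat p_b$. If $H<16$, the difference of the pilot means is accurate enough. Assume $H\ge16$, and partition the thresholds into three sets:

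- $U_+$, where both $\hat p_a,\hat p_b\le\frac12+\frac1{4k}$;
- $U_-$, the remaining thresholds where both $\hat p_a,\hat p_b\ge\frac12-\frac1{4k}$;
- $U_0$, all other thresholds.

Next serve $a$ on $n$ requests, calling $b$ exactly $k$ times on each. Do the same with the roles exchanged.

*Thresholds in $U_0$.* Use the pilot difference, whose error is $E_u=(\hat p_b-\hat p_a)-(p_b-p_a)$. On $U_0$ we have $2k|\hat p_b-\hat p_a|\ge1$. The integrated error is therefore at most
$$2k\int_0^1\big(|p_b-p_a|\,|E_u|+E_u^2\big)\,du .$$
We have $\|E_u\|_4\lesssim n^{-1/2}$ and $\int|p_b-p_a|\le\sqrt{q_{ab}}$. So this error has $L^2$ norm
$$\lesssim k\sqrt{s/n}+k/n. \tag{14}$$

*Thresholds in $U_+$.* Use the identity
$$p_b(u)-p_a(u)=\mathbb P(Y_a\le u<Y_b)-\mathbb P(Y_b\le u<Y_a).$$
To estimate the integral of the first term, average the following statistic over the $n$ requests that serve $a$ and call $b$:
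$$G=\int_{U_+}\mathbf 1\{Y_a\le u\}\;w_{\hat p_b(u)}\big((Z_i,\mathbf 1\{X_i>u\})_{i\le k}\big)\,du .$$
Put $\theta_u=\mathbf 1\{Y_a\le u<Y_b\}$. Given $Y$ with $Y_a\le u$, the argument of $w$ has law $Q_{\theta_u,p_b(u)}$. We must control the effect of using $\hat p_b(u)$ in place of $p_b(u)$.

Let $d_H(Q,Q')^2=\int(\sqrt Q-\sqrt{Q'})^2$. Data processing and subadditivity over products give
$$d_H(Q_{\theta,p_b(u)},Q_{\theta,\hat p_b(u)})\le\delta_u:=\sqrt k\;d_H\big(\mathrm{Bernoulli}(p_b(u)),\mathrm{Bernoulli}(\hat p_b(u))\big).$$
For a binomial proportion, $(\sqrt{\hat p}-\sqrt p)^4\le\min\{(\hat p-p)^2,(\hat p-p)^4/p^2\}$. Use the first bound if $np<1$ and the second otherwise. In both cases the expectation is $\lesssim n^{-2}$. The same holds for $1-p$, so $\|\delta_u\|_4\lesssim\sqrt{k/n}$.

For any bounded $w$, the triangle and Cauchy–Schwarz inequalities give
$$\|w\|_{L^2(Q)}\le\|w\|_{L^2(Q')}+d_H\sup|w|,\qquad |\mathbb E_Qw-\mathbb E_{Q'}w|\le d_H\big(\|w\|_{L^2(Q)}+\|w\|_{L^2(Q')}\big).$$
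Combine these with (13). Given the pilot and $Y$, the integrand of $G$ has $L^2$ norm $\lesssim m_u$, and its mean differs from $\theta_u$ by $\lesssim\delta_um_u$, where
$$m_u=\frac{1+\theta_u/\sqrt s}{\sqrt H}+\frac{\delta_u}{sH}.$$

Now $\int\theta_u\,du\le|Y_b-Y_a|$, whose $L^2$ norm is $\lesssim\sqrt s$. By Minkowski's inequality, the bias of $G$ given the pilot has $L^2$ norm
$$\lesssim\sqrt{\frac k{nH}}+\frac k{nsH}. \tag{15}$$
Applying Minkowski conditionally on the pilot and $Y$ also gives $\|G\|_2\lesssim H^{-1/2}+\sqrt{k/n}/(sH)$. The $n$ copies of $G$ are independent given the pilot, so the fluctuation of their average is also bounded by (15).

The second term on $U_+$ is estimated in the same way with $a$ and $b$ exchanged.

*Thresholds in $U_-$.* Complement all threshold bits. This replaces each $\hat p$ by $1-\hat p\le\frac12+\frac1{4k}$, so the preceding argument applies.

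Finally, $\varepsilon\le s\le1/H$. By the choice of $n$, both (14) and (15) are $\lesssim\varepsilon/\sqrt c$. ∎

**Upper bound in Theorem 2.** Let $\ell=\log(2NT)$ and $\varepsilon_*=e_k(c'k^3N\ell^2/B)$ for a large universal $c'$. We construct a policy with regret $\lesssim T\varepsilon_*$. Choosing between it and MOSS, and using (4), then proves the theorem.

We may assume $\varepsilon_*<1/2$. Then $\mathsf J_k(\varepsilon_*)=c'k^3N\ell^2/B$, and (4) gives $\varepsilon_*\ge1/T$.

Start with all actions active. Run one phase for each $\varepsilon_r=2^{-r}\ge\varepsilon_*$, $r\ge1$. In phase $r$, fix an active anchor and estimate each active action's difference from it. Each estimate is the median of $O(\ell)$ independent runs of Lemma 3, with $\varepsilon=\varepsilon_r$ and $s=S(\varepsilon_r)$. Keep the actions whose estimates are within $2\varepsilon_r$ of the smallest. After the last phase, serve any survivor.

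Suppose $a_*$ is active and all active gaps are at most $8\varepsilon_r$, as is true for $r=1$. Then active pairs satisfy
$$q_{ab}\le\min\{1,\ 2q_{aa_*}+2q_{ba_*}\}\le32S(\varepsilon_r).$$
By the Chebyshev and Hoeffding inequalities, each median is accurate to $\varepsilon_r$ except with probability $(NT)^{-2}$. When all are accurate, $a_*$ survives and all surviving gaps are at most $4\varepsilon_r$. This continues the induction. The total failure probability is at most $1/T$, which contributes at most $1\le T\varepsilon_*$ to regret.

On every path, phase $r$ uses $\lesssim k^3N\ell/\mathsf J_k(\varepsilon_r)$ requests and calls. By (4), this is
$$\lesssim\frac{B}{c'\ell}\cdot\frac{\varepsilon_*}{\varepsilon_r}.$$
For large $c'$, the sum over phases is at most $B$. On the accuracy event, each of the $O(\ell)$ phases has regret $\lesssim B\varepsilon_*/\ell$, and the final action has gap at most $8\varepsilon_*$. ∎

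### C.4 The lower bound for adaptive retries

**The family.** Fix $0<\Delta\le1/16$ and put $s=\min\{1/4,4S(\Delta)\}$, so that $s\ge4\Delta$. Under the reference $P_0$, let $V_1$ be a fair bit. Let $\Theta_2,\dots,\Theta_N$ be independent $\mathrm{Bernoulli}(s)$ bits, independent of $V_1$. Set $\Theta_1=0$ and
$$V_a=V_1\oplus\Theta_a,\qquad Y_1=V_1/16,\qquad Y_a=(V_a+\Delta)/16\quad(a\ge2).$$
The alternative $P_j$, for $j\ge2$, changes only the conditional law of $\Theta_j$. Its mean becomes $s+2\Delta$ if $V_1=1$, and $s-2\Delta$ if $V_1=0$. Then $\mathbb EV_j=1/2-2\Delta$.

Action $1$ is optimal under $P_0$, and action $j$ under $P_j$. All other gaps are at least $\Delta/16$. Every pair satisfies
$$q_{ab}\le\frac{(\sqrt{2s}+\Delta)^2}{256}\le\frac s{64}\le\frac{S(\Delta)}{16}\le v(\Delta/16)^{2-\gamma}+\nu .$$
Thus all these laws belong to the class, and the budget constraint holds under $P_0$.

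**One request.** Fix $j$. Condition on the history and the policy's random seed, which determine the served action $A$. Add the bits $(\Theta_a)_{a\ne j}$ to the record of the request. This can only increase divergence.

Put $\theta=\Theta_j$. Let $x=V_j$ if $A=j$, and $x=V_1$ otherwise. In both cases the record determines $x$.

Say that a call is *informative* if it is addressed to $j$ or if $A=j$. Let $\tau$ count the informative calls. Given $x$ and the added bits, the law of any other call does not depend on $\theta$. After XOR with a known bit, an informative call returns $\theta$ whenever it is matched.

Let $Q_\theta$ be the law of the record when $x$ is fair, $\theta$ is fixed, and all mismatched bits are fair. Define
$$\Gamma=\int\frac{(Q_1-Q_0)^2}{Q_0+sQ_1}.$$

**Lemma 4.** $\ \Gamma\le\min\{4\kappa/s,\ 3\mathsf H_k(s)\}\;\mathbb E_{Q_0}\tau$.

*Proof.* Let $\pi$ be the running posterior probability of $\theta=0$ under a fair prior. Its final value is $Q_0/(Q_0+Q_1)$, so
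$$s\Gamma\le\int\frac{(Q_1-Q_0)^2}{Q_0+Q_1}=4\big(\mathbb E_{Q_0}\pi_{\rm final}-\tfrac12\big).$$
Only informative calls move $\pi$. Consider one with contamination $Z$, and put $r=1-Z$ and $y=2\pi-1$. If $\pi=1$, it does not move. Otherwise Bayes' rule gives its expected increment under $Q_0$ as
$$\pi\,\frac{r^2(1-y)^2}{1-r^2y^2}\le\pi r^2\,\frac{1-y}{1+y}=r^2(1-\pi)\le r^2 .$$
The tag is drawn after the decision to call. Summing the increments gives $\mathbb E_{Q_0}\pi_{\rm final}-\frac12\le\kappa\,\mathbb E_{Q_0}\tau$, which proves the first bound.

For the second, $Q_0$ and $Q_1$ agree until the first informative call. From that point, the record can be simulated from a draw of $Q_{\theta,1/2}$ without knowing $\theta$. The integrand of $\Gamma$ is jointly convex and homogeneous, so data processing applies. Using $(b_1-b_0)^2\le b_1^2+b_0^2$ for nonnegative densities, we obtain
$$\Gamma\le Q_0(\tau\ge1)\,(\mathsf H_k(s)+1)\le3\mathsf H_k(s)\,\mathbb E_{Q_0}\tau.\qquad∎$$

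**Changing the environment.** Let $O_0$ and $O_j$ be the laws of the record under $P_0$ and $P_j$. Let $\bar O$ be the hybrid law in which the loss vector follows $P_j$ but mismatched bits remain fair.

We have $O_0=(1-s)Q_0+sQ_1$. Listing the four probabilities of $(x,\theta)$ gives
$$\bar O-O_0=\begin{cases}\pm2\Delta\,(Q_1-Q_0),&A\ne j,\\ \pm2\Delta\,(Q_1+Q_0),&A=j,\end{cases}$$
where the sign depends on $x$. Since $2\Delta\le s/2$, we have $O_0/2\le\bar O\le3O_0/2$ and $\bar O\ge(Q_0+sQ_1)/2$. Using $(Q_1+Q_0)^2\le2(Q_1-Q_0)^2+8Q_0^2$, we get
$$\chi^2(O_0\|\bar O)\le16\Delta^2\Gamma+64\Delta^2\mathbf 1\{A=j\}.$$

The laws $\bar O$ and $O_j$ differ only in mismatched calls to $j$. Such a call has relative entropy $-\frac12\log(1-16\Delta^2)\le16\Delta^2$. Revealing the loss vector and all mismatch bits, the chain rule gives
$$D_{\rm KL}(\bar O\|O_j)\le16\Delta^2\,\mathbb E_{\bar O}\tau\le24\Delta^2\,\mathbb E_{O_0}\tau .$$

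To combine these bounds, write $d(a,b)=a\log(a/b)-a+b$. Suppose $a\le2b$, and put $t=a/b-1$ and $y=\log(b/c)$. Then
$$d(a,c)=d(a,b)+d(b,c)+bty,\qquad d(a,b)\le bt^2 .$$
Also $d(b,c)=b(e^{-y}-1+y)$, and maximizing over $y$ gives
$$ty-(e^{-y}-1+y)\le(1-t)\log(1-t)+t\le t^2 .$$
Hence $d(a,c)\le2bt^2+2d(b,c)$. Integrating this inequality yields
$$D_{\rm KL}(O_0\|O_j)\le2\chi^2(O_0\|\bar O)+2D_{\rm KL}(\bar O\|O_j)\lesssim\Delta^2\big(\mathbf 1\{A=j\}+\mathbb E_{O_0}\tau+\Gamma\big). \tag{16}$$

Apply Lemma 4, with $\mathbb E_{Q_0}\tau\le\frac43\mathbb E_{O_0}\tau$, and sum over requests by the chain rule. Each call is informative for at most two values of $j$. Averaging over $j$ and using $B\le T$ proves (7).

**Choosing the gap.** For a small universal $c$, take
$$\Delta=c\min\big\{1,\sqrt{N/T},\ \max\{\varepsilon_\kappa,e_k(N/B)\}\big\}.$$
The term $T\Delta^2/N$ in (7) is at most $c^2$. If $s=1/4$, the budget term is at most $4c^2$. If $\kappa=0$, it vanishes. Otherwise $s=4(v\Delta^{2-\gamma}+\nu)$, and one of the following holds.

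- If $\Delta\le c\,e_k(N/B)$, then $B\Delta^2\mathsf H_k(s)/N\le B\,\mathsf J_k(\Delta)/N\le c$ by (4).
- If $\Delta\le c\,\varepsilon_\kappa$, then $\Delta$ is at most $2c$ times one of the two terms of $\varepsilon_\kappa$. Using $s\ge v\Delta^{2-\gamma}$ for the first, or $s\ge\nu$ for the second, gives $\kappa B\Delta^2/(Ns)\le2c$.

For small $c$, the average divergence is therefore at most $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Let $n_j$ count the requests served by $j$. For $N\ge3$,
$$\frac1{N-1}\sum_{j\ge2}\mathbb E_jn_j\le\frac T{N-1}+\frac T4\le\frac{3T}4,$$
so some alternative has regret at least $T\Delta/64$. For $N=2$, we have $\mathbb E_0n_2+\mathbb E_2(T-n_2)\ge3T/4$, which gives the same conclusion for $P_0$ or $P_2$. This proves the lower bounds of both theorems. ∎

### C.5 The depth phase diagram and scheduled repetition

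**Proof of Corollary 1.** Since $s+L\ge s^{1-t}L^t$,
$$\mathsf H_k(s)\le s^{t-1}e^{k\Psi(t)},\qquad0\le t\le1. \tag{17}$$
We claim that if $k\to\infty$ and $k^{-1}\log(1/s)\to a\ge0$, then
$$\frac1k\log\mathsf H_k(s)\longrightarrow\inf_{0\le t\le1}\{(1-t)a+\Psi(t)\}. \tag{18}$$
The upper bound is (17). If $\mathbb P(Z=0)>0$, the right side equals $a$, and $\mathsf H_k(s)\ge\mathbb P(Z=0)/s$ gives the lower bound.

Otherwise $-\log L_k$ is a sum of i.i.d. real variables. Extend $\Psi$ to their log moment generating function on $\mathbb R$, and let $\Psi^*$ be its convex conjugate. Cramér's lower bound needs no moment assumption (Dembo & Zeitouni, 1998, Theorem 2.2.3). For all real $x$ and $\delta>0$, it gives
$$\liminf_k\frac1k\log\mathbb P\big(-\log L_k>k(x-\delta)\big)\ge-\Psi^*(x).$$
Since $\mathsf H_k(s)\ge\frac12\mathbb E\min\{1/s,1/L_k\}$, the lower limit in (18) is at least
$$\sup_x\big[\min\{a,x\}-\Psi^*(x)\big]=\sup_x\min_{0\le t\le1}\big[(1-t)a+tx-\Psi^*(x)\big].$$
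The last bracket is affine in $t$ on a compact interval. It is concave and upper semicontinuous in $x$ on the domain of $\Psi^*$. The minimax theorem (Sion, 1958) therefore lets us exchange the two operations. Finally, $\Psi$ is convex and, by Fatou's lemma, lower semicontinuous. Hence $\Psi^{**}=\Psi$, which proves (18).

For fixed $x>0$, (18) gives $\mathsf J_k(T^{-x})=T^{-f(x)+o(1)}$, where
$$f(x)=\sup_{0\le t\le1}\{(\gamma+(2-\gamma)t)x-\lambda\Psi(t)\}.$$
The function $f$ is continuous and strictly increasing. It equals $\beta$ at
$$x_*=\inf_{0\le t\le1}\frac{\beta+\lambda\Psi(t)}{\gamma+(2-\gamma)t}.$$
Both inverses in (6) are thus $T^{-x_*+o(1)}$, proving (8).

When $\gamma=\beta=1$, the exponent vanishes exactly when $\lambda\Psi(t)\ge t$ for all $t\in(0,1]$. The moment assumption and $L_1\ge Z_1/2$ make $\Psi$ finite on some interval $[0,t_0]$ with $t_0>0$. By convexity,
$$\inf_{0<t\le1}\frac{\Psi(t)}t=\Psi'(0+)=\mathbb E[-\log L_1]=\mathbb E\Big[(1-Z)\log\frac{2-Z}Z\Big].$$
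This proves (9). ∎

**Proof of Corollary 2.** Constants in this proof may depend on $N$, $v$ and the channel.

For the upper bound, run the policy of Appendix C.1 with budget $T/h_{\max}$. Pad each comparison request to exactly $nh_{\max}$ calls, ignoring the extra returns. All calls are now scheduled in advance. Their total is at most $m(3n+nh_{\max})\le T$, and the regret is $O(\log T)$.

For the lower bound, use the family of Appendix C.4. The count $\tau$ is now determined by the history and seed. The second argument of Lemma 4 gives
$$\Gamma\le3\tau\,\sup_{i\ge1}\frac{\mathsf H_i(s)}i .$$
Choose $t\in(0,1]$ with $\Psi(t)<\infty$. Since $\kappa>0$, we have $\Psi(t)>0$.

For $i\le t\log(1/s)/(2\Psi(t))$, (17) gives $\mathsf H_i(s)\le s^{t/2-1}$. For larger $i$, use $\mathsf H_i(s)\le1/s$. Together these show that
$$\sup_{i\ge1}\frac{\mathsf H_i(s)}i=O\Big(\frac1{s\log(1/s)}\Big).$$

Take $\Delta=c(\log T)/T$, so that $s=4v\Delta$ for large $T$. Summing (16) bounds the average divergence by
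$$O\Big(T\Delta^2+\frac{T\Delta}{\log(1/\Delta)}\Big)=O(c)+o(1).$$
For small $c$, the testing argument of Appendix C.4 gives regret at least $T\Delta/64=\Omega(\log T)$. ∎
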